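\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The structure of the absolutely continuous spectrum of the random graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Laplacian of a random graph of mean connectivity $2c>1$ in the
limit of infinite size. Finite branches give the percolating cluster a
countable dense set of eigenvalues. At every positive energy outside this set
we prove that the real integral equation of Aspelmeier and Zippelius has
exactly one solution, and that it yields the integrated density of states. We
deduce that the essential support of the absolutely continuous spectrum is a
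nonrandom open set, possibly empty. In this set the spectrum is purely
absolutely continuous, apart from the eigenvalues due to finite branches. The
results hold for every $c>1/2$. They also hold for the adjacency matrix, for
which the open set is nonempty when $c$ is large.
\end{abstract}

\maketitle

In the standard picture of a disordered system, extended states occupy
intervals of energy and do not share them with localised states. Sparse random
graphs are a severe test of this picture. Join each pair of $N$ nodes with
probability $2c/N$, and let $\Gamma=D-A$ be the Laplacian, with $A$ the
adjacency matrix and $D$ the matrix of degrees. For $c>1/2$ there is a
percolating cluster. Its finite branches trap eigenvectors at a dense set of
energies, and near each such energy they reflect waves almost perfectly. The
extended states might therefore live on a Cantor set, or be interspersed with
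singular spectrum.

The density of states obeys an integral equation \cite{BR}, which has been
solved below the percolation threshold \cite{Brod}. Aspelmeier and Zippelius
\cite{AZ} used the symmetry between the two sides of the threshold to obtainan equation at real energy, of the type introduced in \cite{AAT}, for the
integrated density of states of the percolating cluster (DSPC). They solved it
numerically, and the jumps they found led them to doubt the mobility edge
proposed in \cite{BM}. Rigorous work has mostly concerned $A$. The atoms are
studied in \cite{CCFST,Salez}. Above the threshold the averaged spectral
measure has a continuous part \cite{BSV}, and even an almost everywhere
positive density \cite{BCS}, but this does not decide the spectral type of the
operator itself (compare \cite{BO}). Arras and Bordenave \cite{AB} proved that
$A$ has some absolutely continuous spectrum for large $c$. Intervals of purely
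absolutely continuous spectrum are known on trees with weak disorder and no
leaves \cite{Klein,FHS,Keller}. Results at stronger disorder \cite{AW,AL} use
a random potential with a density.

Here we prove that the standard picture survives at every $c>1/2$, in the
sense of Theorem~\ref{t2} below. The first step is to show that the real
equation is well posed at every positive energy other than the jumps. The
second is to deduce that extended states at a typical energy persist in a
whole neighbourhood of it. The third is to show that the only singular
spectrum in these neighbourhoods consists of the eigenvalues due to finite
branches. No small parameter is involved.

\medskip
{\bf Model and symmetry}: We treat $\Gamma=\vartheta D-A$ for
$\vartheta\in\{0,1\}$, and fix $d=2c>1$. As $N\to\infty$ the graph converges
locally to the Galton--Watson tree $T$ with Poisson$(d)$ offspring and root
$o$. This tree is unimodular \cite{ALy}. On it $\Gamma$ is essentially
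self-adjoint, also after adding i.i.d.\ real potentials, and the diagonal
resolvent entries of the finite graph converge in law to that of $T$
\cite{BL,Bord}. We write $\PP_\infty,\E_\infty$ for conditioning on $T$ being
infinite. Vertices with infinitely many descendants form the \emph{backbone}.

Let $d_*=2c^*<1$ solve $d_*e^{-d_*}=de^{-d}$, and put $u=d-d_*$. Then
\begin{equation}\label{dual}
d=\frac{u}{1-e^{-u}},\qquad d_*=\frac{u}{e^u-1},\qquad
dd_*=\Big(\frac{u/2}{\sinh(u/2)}\Big)^2<1 .
\end{equation}
With probability $d_*/d$ the tree is finite, and it is then a Poisson$(d_*)$
tree. A backbone vertex has $K$ backbone children, where $K$ is Poisson$(u)$
conditioned to be positive, so that $\PP(K=1)=d_*$ and $\E K=d$.
Independently it has Poisson$(d_*)$ children with finite subtrees.

\medskip
{\bf Density of states}: Let $\mu_v$ be the spectral measure of $\Gamma$ at
$v$. The integrated DSPC is
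$\Delta^{\rm perc}(\Omega)=\E_\infty\mu_o((-\infty,\Omega])$. For $z$ in the
upper half plane $\HH$, let $g_v(z)$ be the resolvent entry at $v$ of $\Gamma$
restricted to the subtree of $v$. An edge to a parent is counted in the degree
of $v$, also when $v=o$. With $Y_v=g_v-\vartheta$ and sums over children,
\begin{equation}\label{rec}
Y_v=\psi\Big(z+\sum_iY_i\Big),\qquad
\psi(w)=\frac1{\vartheta-w}-\vartheta,\qquad
G(z):=\int\frac{\mu_o(dt)}{t-z}=-\frac1{\psi^{-1}(Y_o)} .
\end{equation}
In particular $\im g_v=|g_v|^2(\im z+\sum_i\im g_i)$. We usually omit the
index $o$.

Let $\mathcal P$ be the set of poles of $g$ over all finite rooted trees. It
consists of algebraic numbers. It is dense in $(0,\infty)$ if $\vartheta=1$
and in $\R$ if $\vartheta=0$, as one sees from $k$-ary trees of growing depth.
Two copies of a tree with pole $\Omega$, attached to the same vertex, carry an
antisymmetric eigenvector. Hence $\Delta^{\rm perc}$ jumps at every point of
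$\mathcal P$. We call $\Omega$ \emph{regular} if $\Omega\notin\mathcal P$ and,
when $\vartheta=1$, also $\Omega>0$.

For regular $\Omega$ let $\alpha$ be the law of $Y(\Omega)$ given that $T$ is
finite. Let $V$ be the law of $\Omega$ plus a sum of Poisson$(d_*)$ independent
samples of $\alpha$. It is purely atomic and has an atom at $\Omega$. It has
infinitely many atoms, because a leaf has $Y=\psi(\Omega)\ne0$. The equation
of \cite{AZ}, whose variable is $\lambda=-Y$, asks for a probability measure
$\beta$ on $\R$ with
\begin{equation}\label{eq}
\beta=\Phi_V\beta,\qquad \Phi_V\beta:=\psi_*\big(V*\E\,\beta^{*K}\big).
\end{equation}
In general $\Phi_V\beta$ is a measure on the circle
$\hat\R=\R\cup\{\infty\}$.

To connect Eqs.~\eqref{rec} and \eqref{eq}, let $\kappa_w$ be the Cauchy law
with centre $\operatorname{Re}w$ and width $\im w\ge0$, and let
$\kappa=\kappa_i$. For random $w$ we call $\langle w\rangle=\E\kappa_w$ its
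\emph{Cauchy projection}. As in the Lloyd model \cite{Lloyd},
$\kappa_w*\kappa_{w'}=\kappa_{w+w'}$ and $\psi_*\kappa_w=\kappa_{\psi(w)}$. So
the projection $\beta_z$ of $Y(z)$ under $\PP_\infty$ solves
$\beta_z=\Phi_{V_z}\beta_z$, with $V_z\to V$ weakly as $z\to\Omega$.

\begin{theorem}\label{t1}
Let $c>1/2$ and let $\Omega$ be regular.

(i) Equation \eqref{eq} has exactly one solution $\beta_\Omega$. It has no
atoms and dominates a positive multiple of $\kappa$.

(ii) $\beta_z\to\beta_\Omega$ as $z\to\Omega$ in $\HH$, tangential approach
included. Any probability measures $\beta_n$ on $\R$ with
$\Phi_V\beta_n-\beta_n\to0$ weakly on $\hat\R$ converge to $\beta_\Omega$.

(iii) $\Delta^{\rm perc}$ is continuous at $\Omega$. With independent
$X,X'\sim\beta_\Omega$ and $F\sim\alpha$,
\begin{equation}\label{sign}
\Delta^{\rm perc}(\Omega)=\PP\big(\psi^{-1}(X)>0\big)
-(c-c^*)\,\E J(X,X')-2c^*\,\E J(X,F),
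\end{equation}
where $J(x,x')=\operatorname{sgn}(x+\vartheta)\,
1\{(x+\vartheta)(x'+\vartheta)>1\}$.
\end{theorem}

For $\vartheta=1$, Eq.~\eqref{sign} is the sign formula of \cite{AZ},
rearranged. Next define the nonrandom set
\begin{equation}\label{O}
\mathcal O=\Big\{\Omega\in\R:\ \liminf_{\HH\ni z\to\Omega}\
\E_\infty\frac{\im g(z)}{1+|g(z)|^2}>0\Big\}.
\end{equation}
The approach is unrestricted, so $\mathcal O$ is open. For $\vartheta=1$ it
lies in $(0,\infty)$.

\begin{theorem}\label{t2}
Let $c>1/2$. Almost surely on the event that $T$ is infinite, for every vertex
$v$:

(i) the absolutely continuous part of $\mu_v$ is equivalent to Lebesgue
measure restricted to $\mathcal O$;

(ii) the singular part of $\mu_v$ gives no weight to
$\mathcal O\setminus\mathcal P$.
\end{theorem}

Until Theorem~\ref{t1} is proved, a regular $\Omega$ is fixed. Constants may
depend on $\Omega$ and $d$.

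\medskip
{\bf Absence of atoms}: Real M\"obius maps act unitarily on $L^2(\R)$, with
the square root of the Jacobian as a factor. They also act on $\ell^2(\R)$
(counting measure) by permutation, where we discard what is sent to $\infty$.
A probability measure acts as an average of translations.

\begin{lemma}\label{gap}
There is $\rho<1$ such that, on both spaces and for all probability measures
$\lambda_j$, the operators $P_{\lambda}=\psi V\lambda$ satisfy
$\|P_{\lambda_1}\cdots P_{\lambda_n}\|\le C\rho^n$.
\end{lemma}

\begin{proof}
Translations commute, so it suffices to show $\|V\psi V\|<1$. Otherwise take
unit vectors $f_n$ with $\|V\psi Vf_n\|\to1$. Let $t\ne0$ be the difference of
two atoms of $V$. By uniform convexity, $Vf_n$ and $\psi Vf_n$ are
asymptotically invariant under translation by $t$. Their norms on any bounded
set then tend to zero, since such a set has infinitely many disjoint
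translates. But if $Vf_n$ escapes to $\infty$, then $\psi Vf_n$ concentrates
at $\psi(\infty)=-\vartheta$. This is a contradiction.
\end{proof}

\begin{lemma}\label{atoms}
Let $V_n,\beta_n$ be probability measures on $\R$ with $V_n\to V$. If
$\beta_n$ and $\Phi_{V_n}\beta_n$ both converge to $\beta$ on $\hat\R$, then
$\beta$ has no atoms on $\hat\R$ and solves Eq.~\eqref{eq}.
\end{lemma}

\begin{proof}
We must allow for cancellations between very large values. Put
$\xi=u\beta(\{\infty\})$. Cut $\beta_n$ at a slowly growing threshold into a
part tending to $\beta|_\R$ and a part $\beta_n'$ escaping to $\infty$. Along
a subsequence, the compound Poisson variable with L\'evy measure $u\beta_n'$
tends in law to some $Z\in\hat\R$. The events of no point and of one point
give $\PP(Z=0)\ge e^{-\xi}$ and $\PP(Z=\infty)\ge\xi e^{-\xi}$. Set
\[
b=d\,\PP(Z=\infty),\qquad \xi_1=-\log(1-b/d)\le\xi .
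\]
Let $\omega$ be $d_*e^\xi$ times the atomic part on $\R$ of the law of $Z$.
Then $\omega\ge d_*\delta_0$, and its mass $\gamma$ satisfies
$d_*\le\gamma\le d_*e^{\xi-\xi_1}$.

Let $\pi$ be the atomic part of $u\beta|_\R$ and $a$ its mass. We have
$u\,\E\beta_n^{*K}=d_*(\exp^*(u\beta_n)-\delta_0)$, with $\exp^*$ the
convolution exponential. Passing to the limit and taking atomic parts gives
\begin{equation}\label{atomic}
\pi+\xi\delta_\infty=\sigma+\psi_*\big(V*\omega*(\exp^*\pi-\delta_0)\big),
\qquad \sigma=b\,\delta_{-\vartheta}+\psi_*\big(V*(\omega-d_*\delta_0)\big).
\end{equation}

Suppose $b>0$. We first show that $\gamma e^a\le1$. For $t<1$, restrict
Eq.~\eqref{atomic} to $\R$ and replace $\sigma$ by $t\sigma$. Let
$\pi_t\le\pi$ be the solution obtained by iteration from zero, and $a_t$ its
mass. Factorising the difference of the exponentials,
\[
\pi-\pi_t=(1-t)\sigma|_\R+m_tP_{\lambda}(\pi-\pi_t),\qquad
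m_t=\gamma\,\frac{e^a-e^{a_t}}{a-a_t},
\]
for an atomic probability measure $\lambda$ depending on $t$. In particular
$\pi-\pi_t$ has infinitely many atoms.

The operator $P_\lambda$ propagates a Markov chain killed at $\infty$. From
$x$, the probability of being killed at the first step is
$(V*\lambda)(\{\vartheta-x\})$, which is in $\ell^2(\R)$. By Lemma~\ref{gap},
so is the probability of ever being killed. Hence the chain survives with
positive probability from some atom of $\pi-\pi_t$. Since
$\pi-\pi_t\ge m_t^nP_\lambda^n(\pi-\pi_t)$ for all $n$, this forces
$m_t\le1$. Lemma~\ref{gap} now gives $\|\pi-\pi_t\|_2\le C(1-t)$. Thus
$a_t\to a$ by dominated convergence, and $\gamma e^a=\lim m_t\le1$.

Total masses in Eq.~\eqref{atomic} give $a+\xi=b+\gamma e^a-d_*$, and
$a\ge b$. The function $\gamma e^x-x$ is nonincreasing on $[b,a]$, so
$\xi\le\gamma e^b-d_*$. Also
$(\gamma-d_*)e^b\le1-d_*/\gamma\le\xi-\xi_1$. Therefore
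$\xi_1\le w-d_*$, where $w=d_*e^b\in(d_*,1]$. In terms of $y=de^{d_*-w}$ this
says $y\le d-b$. The duality relation gives $d-b=\log y+w-\log w$, so
\[
f(w):=(y-\log y)-(w-\log w)\le0 .
\]
The same function governs leaf removal \cite{KS}. We have $f(d_*)=0$ and
$f'(w)=(1-wy)/w$. The product $wy$ increases on $[d_*,1]$ and starts at
$dd_*<1$. So $f$ either increases throughout, or increases and then decreases.
In the second case $y(1)>1$ and $f(1)>0$. In both cases $f>0$ on $(d_*,1]$, a
contradiction.

Thus $b=0$. Hence $\xi=0$, $\omega=d_*\delta_0$, and $\beta$ solves
Eq.~\eqref{eq}. If $a>0$, Eq.~\eqref{atomic} reads $\pi=mP_\lambda\pi$ with
$m=d_*(e^a-1)/a$. As $a\le u$, Eq.~\eqref{dual} gives $m\le1$, which
contradicts Lemma~\ref{gap}.
\end{proof}

The set $\mathcal S$ of solutions is therefore compact and consists of
measures without atoms. It contains every limit point of $\beta_z$ as
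$z\to\Omega$, so it is not empty.

\medskip
{\bf A lower bound on the solutions}: The passage from Fourier decay to an
absolutely continuous minorant appears in \cite{BCS}, for the boundary value
of the resolvent at almost every energy. We need a bound that is uniform over
all solutions, at energies where $V$ may have no moments. We use Bourgain's
sum-product estimate \cite{Bou}, in the form of \cite[Prop.~3.2]{BD}:

\emph{For $\theta>0$ there is $k_0$ with the following property. If
$k\ge k_0$ and $U_1,\dots,U_k\in[-1,1]$ are independent with
$\PP(|U_j-x|\le r)\le Cr^\theta$ for all $x,r$, then
$|\E e^{i\Lambda U_1\cdots U_k}|\le C'|\Lambda|^{-\epsilon}$, with
$C',\epsilon>0$ depending only on $\theta,k,C$.}

It is stated there for $k=k_0$ and variables bounded away from zero. To obtain
our version, discard $|U_j|<|\Lambda|^{-1/2k}$, split the rest dyadically, and
condition on the surplus factors.

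\begin{lemma}\label{minor}
There is $a_0>0$ such that $\beta\ge a_0\kappa$ for every
$\beta\in\mathcal S$.
\end{lemma}

\begin{proof}
All constants below are uniform over $\mathcal S$.

\emph{Step 1: a H\"older component.} Let
$B=\{x:R^{-1}\le|x+\vartheta|\le R\}$. Given $\epsilon$, compactness provides
$R\ge10$ with $\beta(B)\ge1-\epsilon$. Run the real recursion on $n$
generations of the backbone, with independent inputs of law $\beta$. Let
$\nu_n\le\beta$ be the law of the output restricted to the event that some
path from the root to generation $n$ has all its values in $B$. The missing
mass satisfies $q_{n+1}\le\epsilon+d_*q_n+q_n^2$. For small $\epsilon$ we get
$q_n\le q:=2\epsilon/(1-d_*)$. Fix $\epsilon$ so that also
$1-q>\max(\rho,1/2)$. Singling out the first child that has such a path gives
\begin{equation}\label{nun}
\nu_{n+1}\le(1-q)^{-1}\,1_B\,\psi_*(V*\lambda_n*\nu_n)
\end{equation}
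for some probability measure $\lambda_n$.

Consider a chain $x_j=\psi(x_{j-1}+S_j)$ with independent
$S_j\sim V*\lambda_j$. We claim that for all $x_0,y$,
\begin{equation}\label{chain}
\PP\big(x_1,\dots,x_n\in B,\ |x_n-y|\le R^{-7n}\big)\le Cn\rho^n .
\end{equation}
Let $M$ be the random M\"obius map $x_0\mapsto x_n$. Since
$\psi'=(\psi+\vartheta)^2$, on this event $M'(x_0)\in[R^{-2n},R^{2n}]$, and
$M'$ stays within a factor $2$ of $M'(x_0)$ on
$I=[x_0-R^{-5n},x_0+R^{-5n}]$. If $2^j\le M'(x_0)<2^{j+1}$, then $M(I)$ lies
in the interval $I_j$ with centre $y$ and length $2^{j+3}|I|$. The matrix
element of $M$ between the $L^2$-normalised indicators of $I$ and $I_j$ is
then at least $1/4$. This matrix element is always nonnegative, and has mean
at most $C\rho^n$ by Lemma~\ref{gap}. Summing over the $O(n)$ values of $j$
proves Eq.~\eqref{chain}.

By Eqs.~\eqref{nun} and \eqref{chain}, a limit point $\nu\le\beta$ of the
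$\nu_n$ satisfies $\nu([y-r,y+r])\le Cr^\theta$ for some $\theta\in(0,1)$. It
is supported in $B$ and has mass at least $1/2$.

\emph{Step 2: Fourier decay.} Take $k_0$ for the exponent $\theta/2$, and set
\[
k_1=\lceil10(k_0+1)/\theta\rceil,\qquad \epsilon=\theta/100,\qquad
m=k_1\big(\lceil4k_1^2/\epsilon\rceil+1\big).
\]
Restrict $\nu$ to one side of $(\vartheta-\Omega)/m$, at a fixed distance from
that point, keeping mass at least $1/8$. On the convex hull of the support of
$\nu^{*m}$, each derivative of $f(x)=\psi(\Omega+x)$ is then bounded above and
below in modulus. We show that the Fourier transform of $f_*\nu^{*m}$ at
frequency $2^L$ is exponentially small in $L$.

Let $n_0=\lceil L/k_1\rceil$. Call an integer $n\in[n_0,L/(k_0+1)]$
\emph{bad} if $L/n$ is within $\epsilon$ of an integer. An integer $j$
accounts for at most $3\epsilon L/j^2+1$ bad levels. So the number $b(n)$ of
bad levels below $n$ is at most $12\epsilon n+O(1)$, and
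\[
W(n):=2^{\theta n/2}4^{b(n)}\le C2^{3\theta n/4}.
\]
Given $\nu'\le\nu$ of mass at least $2^{-n_0}$, choose a dyadic interval $I$,
of length $2^{-n}$ with $n\ge n_0$, that maximises $\nu'(I)W(n)$. The maximum
lies between $C^{-1}2^{-2n_0}$ and $C2^{-\theta n/4}$, so $n\le L/(k_0+1)$ for
large $L$. The level $n$ is not bad, since otherwise one half of $I$ would do
better. By maximality, $\nu'|_I$, normalised and rescaled to unit length, is
H\"older of exponent $\theta/2$ with an absolute constant. Removing such
pieces one at a time exhausts $\nu$ up to mass $2^{-n_0}$.

It thus suffices to treat independent $X_1,\dots,X_m$, each drawn from one
normalised piece, with levels $n_j$. Some $k_1$ of these levels lie within
$\epsilon L/4k_1^2$ of each other. Let $n$ be one of them, and let
$k=\lfloor L/n\rfloor\in[k_0,k_1]$. Keep $k$ of these variables and condition
on all the others. As $n$ is not bad,
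$\Lambda=2^{L-n_1-\dots-n_k}$ satisfies
\[
\Lambda\ge2^{\epsilon n/2},\qquad
\Lambda\max_{j\le k}2^{-n_j}\le2^{-\epsilon n/2}.
\]
Apply the Cauchy--Schwarz inequality in each of the $k$ variables, with
independent copies $X_j'$. This bounds $|\E\exp(i2^Lf(\sum X_j))|^{2^k}$ by
the mean of an exponential whose phase is the $k$-fold difference of $2^Lf$.
Up to sign, that phase is
\[
\Lambda f^{(k)}(x)\prod_{j\le k}2^{n_j}(X_j-X_j')+O(2^{-\epsilon n/2})
\]
for a fixed point $x$. Bourgain's estimate gives the required decay.

\emph{Step 3: covering the circle.} Since $V$ has an atom at $\Omega$,
Eq.~\eqref{eq} shows that $\beta$ dominates a multiple of
$\psi_*(\delta_\Omega*\beta^{*k})$ for each $k\ge1$. So it dominates a
multiple of $f_*\nu^{*m}$. A high convolution power of this measure has a
density with bounded support and bounded derivative. Using the equation once
more, $\beta\ge C^{-1}\kappa$ on some open arc from a fixed finite list.

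Let $\mathcal U$ be the open set generated from this arc by the operations
$(x_1,\dots,x_k)\mapsto\psi(\Omega+\sum x_j)$, with finite $x_j$ if $k\ge2$.
Near each point of $\mathcal U$ we have a uniform bound
$\beta\ge C^{-1}\kappa$. It remains to show $\mathcal U=\hat\R$.

Let $\Sigma$ be the closure of $\mathcal U$. The map
$M_k(x)=\psi(\Omega+kx)$ sends $\Sigma$ into itself. It is elliptic if
$|\vartheta(k+1)-\Omega|<2\sqrt k$, and then $M_k\Sigma=\Sigma$. If this holds
for some $k\ge2$, then $\Sigma\cap\R$ is closed under averages of $k$ points.
So $\Sigma$ is an arc invariant under an elliptic map, and $\Sigma=\hat\R$.
Otherwise $\vartheta=1$ and $0<\Omega<1$. Then $M_1$ is elliptic, so
$\Sigma\cap\R$ is closed under addition and contains a half line. It also
contains $M_1(\infty)=-1$ and $M_1^{-1}(\infty)=1-\Omega>0$, so again
$\Sigma=\hat\R$.

Thus $\mathcal U$ is open and dense, and every real number is a sum of two of
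its points. Hence $\mathcal U\supset\psi(\R)\ni\infty$. It also contains the
one remaining point, $M_1(\infty)$.
\end{proof}

\medskip
{\bf Uniqueness}: We use the complex structure of Eq.~\eqref{eq}. A
\emph{disc} is a family $(\nu_w)_{|w|<1}$ of probability measures on $\R$ such
that $\int\varphi\,d\nu_w$ is holomorphic in $w$ whenever $\varphi$ is
holomorphic on $\HH$ and continuous on $\overline\HH\cup\{\infty\}$. Examples
of such test functions are
$\varphi_\zeta(x)=(\psi^{-1}(x)+\zeta)^{-1}$ for $\zeta\in\HH$, and their
integrals determine a measure. Let $\|\cdot\|$ be the supremum of the modulus
of a signed measure over arcs.

\begin{lemma}\label{retr}
There is a map $r$ from the probability measures on $\R$ to $\mathcal S$ such
that:

(a) $r$ maps discs to discs;

(b) if $\nu,\nu'\ge a\kappa$ with $a>0$, then
$|\int\varphi_\zeta\,d(r(\nu)-r(\nu'))|\le C_\zeta a^{-1}\|\nu-\nu'\|$;

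(c) $r(\beta)=\beta$ for all $\beta\in\mathcal S$.
\end{lemma}

\begin{proof}
Cut each edge of $T$ with probability $s$ and keep the component $T'$ of the
root. Each subtree cut off from $T'$ leaves a real \emph{field} on its parent.
The field is the value $Y(\Omega)$ of the subtree if it is finite, and an
independent sample of $\nu$ if it is infinite. Then $T'$ is a
Poisson$((1-s)d)$ tree. The total fields $U_v$ are i.i.d.\ compound Poisson
variables with L\'evy measure $s(d_*\alpha+u\nu)$. For the operator
$\Gamma(T')-U$ at $z=\Omega+i\eta$, the recursion is
$Y_v=\psi(z+U_v+\sum Y_i)$.

Let $r_{s,\eta}(\nu)$ be the Cauchy projection of this $Y_o$ under
$\PP_\infty$. It satisfies
$r_{s,\eta}=\Phi_{V'}((1-s)r_{s,\eta}+s\nu)$, where $V'\to V$ as $\eta\to0$.
Define $r(\nu)$ by letting first $\eta\to0$ and then $s\to0$ along fixed
ultrafilters. By Lemma~\ref{atoms}, $r(\nu)\in\mathcal S$.

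(a) If $T'$ is truncated at finite depth, $\varphi(Y_o)$ is a test function of
the above kind in each field. Its mean is therefore holomorphic along a disc.
Bounded limits preserve holomorphy.

(b) Since $\kappa_\zeta\le C_\zeta\kappa$, we may assume
$\nu,\nu'\ge a\kappa_\zeta$. Put i.i.d.\ fields as above on the random graph
with $N$ nodes and connectivity $(1-s)d$. Replace every field drawn from the
component $a\kappa_\zeta$ by one number $\zeta'\in\HH$. The function
\[
F_\nu(\zeta')=N^{-1}\,\E\,\im\log\det(\Gamma-z-U)
\]
is bounded and harmonic. An additional real field $x$ at $v$ changes
$\im\log\det$ by $\arg(1-xG_{vv})$, where $G_{vv}$ is the resolvent entry.
This is monotone in $x$, with total variation $\pi$. Differentiate the Poisson
intensity along the segment from $\nu$ to $\nu'$ and integrate by parts in
$x$. This gives $|F_\nu-F_{\nu'}|\le\pi su\|\nu-\nu'\|$ on $\HH$.

By the Mecke formula for Poisson processes, the complex gradient of $F_\nu$ at
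$\zeta'=\zeta$ is $-sua\,\E[G_{vv}/(1-\zeta G_{vv})]$. The integrand is
bounded and holomorphic in each field, so in this mean the fields $\zeta$ can
be turned back into Cauchy variables. As $N\to\infty$ the gradient thus tends
to $sua\,\E\varphi_\zeta(Y_o)$. Finite trees $T$ contribute equally for $\nu$
and $\nu'$. The gradient estimate for bounded harmonic functions now gives (b)
for $r_{s,\eta}$. The factors $s$ cancel, so the constant is independent of
$s$ and $\eta$.

(c) Fix $s$ and take $\nu=\beta$. By Lemma~\ref{minor}, $\beta$ has a
component $a_0\kappa$. Replace each field drawn from it by $i$. Let
$H=\Gamma(T')-U-\Omega$, and let $P$ denote both the set of vertices with
$\im U_v\ge1$ and the projection onto it.

Let $G^\eta$ be the resolvent of the original real model, averaged over the
replaced fields. In finite volume this average equals $(H-i\eta)^{-1}$, so
$G^\eta$ is a strong limit of such inverses. Hence $G^\eta(H-i\eta)=1$ on
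finitely supported vectors, and the corresponding variables $Y^\eta$ have the
same Cauchy projection as before. The inequality
$\|Pf\|^2+\eta\|f\|^2\le|\langle f,(H-i\eta)f\rangle|$ gives the operator
norm bounds
\begin{equation}\label{bounds}
\|PG^\eta\|\le\eta^{-1/2},\qquad\|PG^\eta P\|\le1 .
\end{equation}

We next build from $\beta$ an inverse of $H$ itself. The laws on
$\overline\HH$ with Cauchy projection $\bar\beta=(d_*\alpha+u\beta)/d$ form a
compact convex set. By Eq.~\eqref{eq}, the recursion
$Y_v=\psi(\Omega+U_v+\sum Y_i)$ maps this set continuously into itself. Take a
fixed point, by the Schauder--Tychonoff theorem. Kolmogorov's extension
theorem puts variables with this law on the edges of $T'$ directed towards the
root, so that they satisfy the recursion. The recursion then defines variables
$Y_{x\to y}=g_{x\to y}-\vartheta$ on all directed edges. Seen from an edge at
the root, the two sides are independent and identically distributed. So the
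marked tree is unimodular, and all its marks are finite.

Assume $P\ne\emptyset$; otherwise set $G=0$ below. Put
\[
G_{xx}=-\Big(\Omega+U_x+\sum_{y\sim x}Y_{y\to x}\Big)^{-1},\qquad
G_{x_0x_n}=G_{x_0x_0}\prod_{j=1}^ng_{x_j\to x_{j-1}}
\]
for a path $x_0,\dots,x_n$. The bracket has positive imaginary part, because
$P\neq\emptyset$. The recursion shows that $G$ is symmetric and that $HG=1$
entrywise. Iterating its imaginary part gives
\begin{equation}\label{ward}
\sum_{y\in P}|G_{xy}|^2\le\im G_{xx}.
\end{equation}

The rows of $G$ need not be in $\ell^2$. We compare $G$ with $G^\eta$ in the
von Neumann algebra of equivariant operators, which has the trace
$\tau(X)=\E X_{oo}$ and the norm $\|X\|_2^2=\E\sum_y|X_{oy}|^2$
\cite[Sec.~5]{ALy}. Let $\chi$ indicate the vertices $x$ at which $|G_{xx}|$,
$|U_x|$ and the degrees of $x$ and its neighbours are all at most $R$. Let
$\chi'$ indicate the remaining vertices together with their neighbours. Then
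$\tau(\chi')\to0$ as $R\to\infty$.

The operator $H\chi$ is bounded. By Eq.~\eqref{ward}, $X=\chi GP$ satisfies
$\|X\|_2^2\le R$, and $\|PGP\|_2\le1$. Moreover $HX=P+\chi'Z$ with
$Z\in L^2(\tau)$. Multiplying $G^\eta(H-i\eta)X=X$ by $P$ gives
\[
PG^\eta P-PGP=i\eta PG^\eta X-PG^\eta\chi'Z-(1-\chi)PGP .
\]
The last two terms have their ranges in that of a projection $e$ with
$\tau(e)\le2\tau(\chi')$. By Eq.~\eqref{bounds},
\[
\|PG^\eta P-PGP\|_2\le\sqrt{\eta R}+\sqrt{\tau(e)}+\|ePGP\|_2 .
\]
Since $PGP$ is a fixed element of $L^2(\tau)$, the last term tends to zero
uniformly as $\tau(e)\to0$. Let $\eta\to0$ and then $R\to\infty$. We find
$G^\eta_{oo}\to G_{oo}$ in probability on $\{o\in P\}$.

Restrict to the event that $o\in P$ has exactly one child in $T'$. For the
subtree of this child, which has the unconditioned law, we get $Y^\eta\to Y$
in probability. Hence $\langle Y^\eta\rangle\to\bar\beta$. This means
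$r_{s,\eta}(\beta)\to\beta$, and (c) follows.
\end{proof}

We now show that every disc in $\mathcal S$ is constant. As in the
Earle--Hamilton theorem \cite{EH}, the idea is that there is room to enlarge a
disc. Identify $\HH$ with the unit disc so that $\kappa$ becomes the uniform
measure. For $|w|<1$ let $\nu^w$ be the Cauchy projection of $wX$, where
$X\sim\nu$, and extend this linearly to signed measures. Then $\kappa^w=\kappa$
and $\nu^w\le C_w\kappa$, and $w\mapsto\nu^w$ is a disc.

Fix $\zeta$. Among all discs $(\beta_w)$ in $\mathcal S$ choose one that
maximises $M=|\partial_w\int\varphi_\zeta\,d\beta_w|$ at $w=0$. It exists by
compactness and Montel's theorem. For $t<1$ put $\epsilon=a_0/2C_t$ and
\[
\delta_w=\beta_w-\beta_0,\qquad\nu_w=\beta_w+\epsilon\,(\delta_w)^t .
\]
By Lemma~\ref{minor} this is a disc, with $\nu_w\ge a_0\kappa/2$.

The $\beta_w$-mass of any Borel set is nonnegative and harmonic in $w$. So
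for small $w$ we have $|\delta_w|\le3|w|\beta_0$ and
$\|\delta_{(1+\epsilon)w}-(1+\epsilon)\delta_w\|=O(|w|^2)$. As $\beta_0$ has
no atoms, the first bound implies
$\|(\delta_w)^t-\delta_w\|\le|w|\,o_t(1)$, where $o_t(1)\to0$ as $t\to1$.
Hence
\[
\|\nu_w-\beta_{(1+\epsilon)w}\|\le\epsilon|w|\,o_t(1)+O(|w|^2).
\]
By Lemma~\ref{retr}, $r(\nu_w)$ is a disc in $\mathcal S$ along which the
derivative of $\int\varphi_\zeta$ at $0$ has modulus at least
$(1+\epsilon)M-C\epsilon\,o_t(1)$. Here $C$ does not depend on $t$.
Maximality gives $M\le C\,o_t(1)$, so $M=0$.

This holds for every $\zeta$, and any point of a disc can be moved to its
centre. So all discs in $\mathcal S$ are constant. For $\beta\in\mathcal S$ it
follows that $r(\beta^t)=r(\beta^0)=r(\kappa)$. We have
$\beta^t\ge a_0\kappa$, and $\|\beta^t-\beta\|\to0$ as $t\to1$. Parts (b) and
(c) of Lemma~\ref{retr} give $\beta=r(\beta)=r(\kappa)$. Thus $\mathcal S$ is
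a single point. With Lemmas~\ref{atoms} and \ref{minor}, this proves parts (i)
and (ii) of Theorem~\ref{t1}.

\medskip
{\bf Integrated density of states}: Let $\tilde g$ be an independent copy of
$g$. On $\HH$ we have the usual Bethe identity
\begin{equation}\label{bethe}
\E\int\log(t-z)\,\mu_o(dt)=\E\log\big(-\psi^{-1}(Y)\big)
-c\,\E\log(1-g\tilde g).
\end{equation}
Indeed, by the Mecke formula the first term on the right has derivative
$-\E G-d\,\E[g'\tilde g/(1-g\tilde g)]$. The derivative of the second term
cancels the last expression. Both sides are $\log(-z)+o(1)$ at $i\infty$.

Subtract $d_*/d$ times the same identity at connectivity $d_*$, which removes
the finite trees. Divide by $u/d$ and take imaginary parts. The functions
$\arg(-\psi^{-1}(Y))$ and $\arg(1-g\tilde g)$ are bounded and harmonic in each
variable. Their boundary values are $-\pi1\{\psi^{-1}(Y)>0\}$ and $-\pi J$.
So $\int\Delta^{\rm perc}\,d\kappa_z$ equals the right side of
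Eq.~\eqref{sign}, evaluated with the Cauchy projections at $z$.

Since $\beta_\Omega$ has no atoms, this converges to the right side of
Eq.~\eqref{sign} however $z$ tends to $\Omega$. At a jump the limit would
depend on the angle of approach. This completes the proof of
Theorem~\ref{t1}.

\medskip
{\bf Extended regime}: By unimodularity it suffices to prove
Theorem~\ref{t2} at the root. We first show that $\im g$ fluctuates on a
single scale.

\begin{lemma}\label{tight}
Let $\Omega$ be regular and $z_n\to\Omega$. Under $\PP_\infty$ the sequences
$\log|g(z_n)|$ and $\log(\im g(z_n)/\ell_n)$ are tight, where $\ell_n$ is a
median of $\im g(z_n)$.
\end{lemma}

\begin{proof}
The first claim holds because $\beta_\Omega$ has no atom at $-\vartheta$ or
$\infty$. Let $F$ be the distribution function of $\log\im g(z_n)$, and let
$f(q)=\E q^K$. From $\im g\ge|g|^2\max_i\im g_i$ we get
\[
F(t)\le f(F(t+C))+\PP_\infty(|g|^2<e^{-C}).
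\]
On $[\epsilon,1-\epsilon]$ we have $q-f(q)\ge\delta>0$. Choose $C$ so that the
last probability is below $\delta/2$ for all $n$. Since $f'\le d$, we obtain
$F(t+C)-F(t)\ge\delta/2d$ whenever $F(t)\in[\epsilon,1-\epsilon]$. So the
distance between the $\epsilon$- and $(1-\epsilon)$-quantiles is bounded.
\end{proof}

Call a regular $\Omega$ \emph{typical} if $g^0=g(\Omega+i0)$ exists almost
surely and $\E|g^0|^{\pm1/2}<\infty$. Almost every regular energy is typical.
This follows from Fubini's and Fatou's theorems, since $\E|g|^{\pm1/2}$ is
comparable to the positive harmonic function
$\operatorname{Re}\E(g/i)^{\pm1/2}$. At a typical energy,
$q=\PP_\infty(\im g^0=0)$ solves $q=\E q^K$, so it is $0$ or $1$. The next
lemma adapts the Jensen argument of Aizenman, Sims and Warzel \cite{ASW}.
Their reference point is the tree without disorder. Ours is the disordered
tree at the energy $\Omega$, with branches weighted by the current they carry.

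\begin{lemma}\label{open}
If $\Omega$ is typical and $\im g^0>0$ under $\PP_\infty$, then $g(z)\to g^0$
in probability as $z\to\Omega$ in $\HH$. In particular
$\Omega\in\mathcal O$.
\end{lemma}

\begin{proof}
Let $z_n\to\Omega$. By Lemma~\ref{tight} we may assume that the triples
$(g^0,g(z_n),\im g(z_n)/\ell_n)$ of the root and of its backbone children
converge jointly in law. Write $(g^0,g,h)$ for the limit at the root. Given
$K$, the children carry independent copies of it. We have $0<h<\infty$ and
$h\ge|g|^2\sum h_i$. With $k=h/\im g^0$ and
$p_i=\im g_i^0/\sum_j\im g_j^0$, this reads
\begin{equation}\label{k}
k\ge|g/g^0|^2\sum_ip_ik_i .
\end{equation}

Let $\mathcal F_m$ describe $m$ generations of the backbone and the finite
trees attached above generation $m$. By Theorem~\ref{t1}(ii), the conditional
projection $\langle Y(z_n)\,|\,\mathcal F_m\rangle$ converges to the output
law of the real recursion with independent inputs of law $\beta_\Omega$. The
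same holds for the vertical approach, so this law is
$\langle Y^0|\,\mathcal F_m\rangle$. Approximating functions of $g^0$ by
$\mathcal F_m$-measurable ones, we obtain
\begin{equation}\label{cond}
\E[\kappa_g\,|\,g^0]=\kappa_{g^0},\qquad\text{and hence}\qquad
\E\big[\log|g/g^0|\,\big|\,g^0\big]=0 .
\end{equation}
The logarithms are integrable because $\Omega$ is typical.

Let $S$ be an independent sum of Poisson$(d)$ unconditioned copies of $Y^0$,
and let $Y'$ be one more copy. For $y\in\HH$ put
\[
\omega(y)=\E\,\frac{\im y\,\im S}{|\Omega+y+S|^2}\in(0,1/4].
\]
The expression $\im\psi(w)\im w'/|\psi(w)+w'|^2$ equals
$\im w\im w'/|1-(\vartheta-w)(\vartheta-w')|^2$, so it is symmetric in $w$ and
$w'$. Hence $\omega(\psi(w))=\E[\im w\im Y'/|w+Y'|^2]$. For bounded $f$, two
uses of the Mecke formula give
\[
\E\Big[\omega(Y^0)\sum_ip_if(k_i)\Big]
=d\,\E\,\frac{f(k)\im Y^0\im Y'}{|\Omega+Y^0+Y'+S|^2}
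=\E\big[\omega(Y^0)f(k)\big],
\]
where finite trees contribute zero.

So weight the root by $\omega(Y^0)$, and choose a child $I$ with probabilities
$p_i$. Then $k$ and $k_I$ have the same law. By Eq.~\eqref{k},
$\log k-\log k_I$ has the integrable lower bound $2\log|g/g^0|+\log p_I$.
Truncating $\log k$ and $\log k_I$ shows that their difference is integrable
with mean zero. Together with Eqs.~\eqref{k} and \eqref{cond}, this gives
\[
0\ge\E\Big[\omega(Y^0)\Big(\log\sum_ip_ik_i-\sum_ip_i\log k_i\Big)\Big].
\]
Hence equality holds in Jensen's inequality and in Eq.~\eqref{k}. The
independent variables $k_i$ are thus equal, so $k$ is constant and
$|g|=|g^0|$.

Along a further subsequence $\ell_n$ converges, so $\im g$ is a constant
multiple of $\im g^0$. Given $g^0$, the variable $g$ therefore takes at most
two values. A mixture of two possibly degenerate Cauchy laws can equal
$\kappa_{g^0}$ only if each component of positive weight is $\kappa_{g^0}$. By
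Eq.~\eqref{cond}, $g=g^0$.
\end{proof}

Conversely, if a typical $\Omega$ lies in $\mathcal O$, then $\im g^0>0$ with
positive probability, and hence $\PP_\infty$-almost surely. The density
$\im G(\Omega+i0)/\pi$ is positive exactly when $\im g^0$ is, for almost every
$\Omega$. Fubini's theorem now proves Theorem~\ref{t2}(i).

\medskip
{\bf Singular spectrum in the extended regime}: Fix a transcendental
$\Omega\in\mathcal O$. By Lemma~\ref{tight} and Eq.~\eqref{O}, the laws of
$g(z)$ under $\PP_\infty$ are tight in the \emph{open} half plane as
$z\to\Omega$. We use this to enclose the root by absorbing subtrees.

Starting from the root, follow the backbone to the first vertex with $K\ge2$.
This path, with the finite trees attached to it, is a \emph{block}
$\mathfrak b$. The $K_{\mathfrak b}\ge2$ backbone children of its last vertex
are its \emph{exits}, and each starts a new independent block. There are
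countably many block shapes, and $C_0=\E2^{K_{\mathfrak b}}<\infty$.

The value of $g$ at the top of a block is $M_{\mathfrak b,z}(\sum Y_i)$, where
the sum is over the exits and $M_{\mathfrak b,z}$ is a M\"obius map. As
$z\to\Omega$ this map tends to a real one. The value
$M_{\mathfrak b,z}(\infty)$ is a rational function of $z$ over $\mathbb Q$, so
it is finite at $\Omega$. Hence $M_{\mathfrak b,\Omega}$ is bounded on every
half plane $\im w\ge\delta>0$.

Call a value $g$ \emph{large} if $|g|>R$, \emph{thin} if $|g|\le R$ and
$\im g<\delta$, and \emph{good} otherwise. Let $\mathcal N$ be a complex
neighbourhood of $\Omega$. Prescribe the value at one exit of a block, and
leave the other exits random. Let $x_{\mathfrak b}$ be the supremum, over
$z\in\mathcal N\cap\HH$ and all prescribed values, of the probability that the
top value is large. Let $y_{\mathfrak b}$ be the supremum of the probability
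that it is thin, with only prescribed values that are not large allowed.

At least one exit is random. So tightness and dominated convergence allow us,
for any $\epsilon>0$, to choose first $R$, then $\delta$, and then
$\mathcal N$, such that
\begin{equation}\label{small}
\E[K_{\mathfrak b}x_{\mathfrak b}]\le\epsilon,\qquad
\E[K_{\mathfrak b}y_{\mathfrak b}]\le\epsilon .
\end{equation}

For a given $z$, explore the blocks from the root and stop at every good
value. The explored blocks, labelled large or thin, form a \emph{pattern}
$\mathfrak s$. It is empty if the root is good. Let $L_n$ and $T_n$ be the
probabilities that the pattern has depth at least $n$ and that its root is
large or thin, respectively. A union bound over the exits gives
\[
L_{n+1}\le\epsilon(L_n+T_n),\qquad T_{n+1}\le\epsilon T_n+C_0L_n .
\]
For small $\epsilon$ the pattern is therefore almost surely finite.

We need more than this. Let $p(\mathfrak s)$ be the supremum over
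$z\in\mathcal N\cap\HH$ of the probability of $\mathfrak s$. We claim
\begin{equation}\label{sum}
\sum_{\mathfrak s}p(\mathfrak s)<\infty .
\end{equation}
Let $Z_n^L$ and $Z_n^T$ be the sums over nonempty patterns of depth at most
$n$ with a large or thin root, and let $Z_n=Z_n^L+Z_n^T$. Distinguish whether
none, one or several of the exits of the first block fail to be good. If
$Z_n\le1$, Eq.~\eqref{small} gives
\[
Z_{n+1}^L\le\epsilon(1+Z_n)+C_0Z_n^2,\qquad
Z_{n+1}^T\le\epsilon(1+Z_n)+C_0Z_n^L+C_0Z_n^2 .
\]
For small $\epsilon$, induction yields $Z_n^L\le3\epsilon$ and
$Z_n^T\le3(1+C_0)\epsilon$. This proves Eq.~\eqref{sum}.

For nonempty $\mathfrak s$, let $G^{\mathfrak s}(z)$ be computed from
Eq.~\eqref{rec} with $Y=i$ at the vertices where the exploration stopped. It
is the Stieltjes transform of a probability measure $\mu^{\mathfrak s}$. It is
also a rational function over $\mathbb Q(i)$. So the singular part of
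$\mu^{\mathfrak s}$ consists of atoms at algebraic numbers.

Good values lie at bounded hyperbolic distance from $i$. The recursion does
not increase the maximum of the hyperbolic distances between two sets of
inputs (compare \cite{FHS}). On the event that the pattern is $\mathfrak s$ we
therefore have $\im G(z)\le C\im G^{\mathfrak s}(z)$, with $C$ independent of
$\mathfrak s$. For the empty pattern $\im G$ is bounded. Thus for large $M$,
\begin{equation}\label{dom}
\E_\infty\big(\im G(z)-M\big)_+\le\sum_{\mathfrak s\neq\emptyset}
p(\mathfrak s)\big(C\im G^{\mathfrak s}(z)-M\big)_+ ,
\qquad z\in\mathcal N\cap\HH .
\end{equation}

As $\eta\to0$, the measure $(\im G(t+i\eta)-M)_+\,dt$ tends vaguely to
$\pi\mu_o^{\rm sing}+(\im G(t+i0)-M)_+\,dt$, and likewise for
$CG^{\mathfrak s}$. Integrate Eq.~\eqref{dom} against a nonnegative continuous
function with compact support in $\mathcal N\cap\R$. Let $\eta\to0$ and then
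$M\to\infty$, using Fatou's lemma on the left and Eq.~\eqref{sum} on the
right. We obtain
\[
\E_\infty\mu_o^{\rm sing}\le C\sum_{\mathfrak s}p(\mathfrak s)\,
(\mu^{\mathfrak s})^{\rm sing}\qquad\text{on }\mathcal N\cap\R .
\]
Countably many such neighbourhoods cover the transcendental points of
$\mathcal O$. So on $\mathcal O$ the measure $\E_\infty\mu_o^{\rm sing}$ is
carried by the countable set of algebraic numbers. By Theorem~\ref{t1}(iii) it
has no atom in $\mathcal O\setminus\mathcal P$. This completes the proof of
Theorem~\ref{t2}.

\medskip
{\bf Discussion}: In \cite{AZ} the integrated DSPC is split into discrete
localised states, a continuum of localised states, and nonlocalised states.
Theorem~\ref{t1} confirms that at positive energy the jumps are exactly the
poles of the finite branches. Theorem~\ref{t2} shows that the localised
continuum is absent from $\mathcal O$, and that the absolutely continuous
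states fill $\mathcal O$. The dense jumps are thus compatible with mobility
edges, understood as the endpoints of the intervals that make up $\mathcal O$.
For the adjacency matrix with large $c$, the set $\mathcal O$ is nonempty by
\cite{AB}. There are then intervals in which a dense set of eigenvalues is
embedded in otherwise purely absolutely continuous spectrum.

The real equation also detects $\mathcal O$, which the participation ratio
does not \cite{AZ}. As seen in the proof of Lemma~\ref{open}, the real
recursion run over $m$ generations with inputs of law $\beta_\Omega$ has output
law $\langle Y^0|\,\mathcal F_m\rangle$. This holds at every typical energy,
and the law tends to $\kappa_{Y^0}$ by martingale convergence. At such an
energy, two runs on the same tree with independent inputs therefore merge in
probability if and only if $\Omega\notin\mathcal O$.

Several questions are not answered here. We have not located $\mathcal O$,
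bounded the number of its intervals, or shown that it is nonempty for the
Laplacian. Outside $\mathcal O$ the spectrum is singular, but we have not
shown that it is pure point. Finally, Theorem~\ref{t1}(ii) guarantees that a
nearly stationary population is nearly correct, but it does not assert that
the population dynamics becomes stationary.

\end{document}
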